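# Convergence Rates of Flexible Flocking with Fixed and Adaptive Links for Multi-agent Unicycle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible flocking scheme of Li and Jayawardhana, every link of a unicycle network adapts its desired length so that the group can find a realizable geometry. This paper asks which links can keep a prescribed length without destroying exponential convergence. We work with a static graph, near a realizable target satisfying a rank condition. Exponential convergence occurs from a set of initial states of positive measure if and only if each connected component of the fixed links contains at most one cycle. This condition is necessary for every $C^2$ time-invariant feedback, static or dynamic, that brings the flock to rest. When it fails, a typical error of size $\varepsilon$ persists under the flocking law for a time of order $\varepsilon^{-2}$, matching a general local upper bound of order $t^{-1/2}$. On the time scale $\varepsilon^{-1}$ the headings approach a geodesic flow on an intersection of quadrics, which can have positive entropy for five agents. If the fixed links pin the flock rigidly to anchors, then almost every nearby solution has error of exact order $t^{-1/2}$, infinite total turning and infinite path length.

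## I. Introduction

Flocking laws usually regulate the gaps between neighbors to constants, as in the $\alpha$-lattices of [2]. Li and Jayawardhana [1] replaced these constants by an adaptive spacing policy (ASP) for unicycles that exchange only field gradients. Negotiated spacings are also studied in [3]. The motivation in [1] is geometric, since equal gaps are often unrealizable, but the simulations there also show faster convergence with adaptation. The price is that an adaptive link does not end at a length chosen in advance. It is therefore natural to ask which links have to be flexible for the flock to be fast, even when realizability is not an issue.

For single integrators none has to be: gradient laws converge locally exponentially under rank conditions on the rigidity matrix [4], [5]. The unicycle law in [1] projects the gradient onto the heading, as in Zhao et al. [6] and Fathian et al. [7]. These works prove convergence by invariance arguments, which give no rate. Roza et al. [8] give a different smooth law that stops unicycles in formation with parallel headings. The classical obstructions to smooth and exponential stabilization [9], [10] concern a single equilibrium, while suitable equilibrium manifolds can be smoothly stabilized [11]. In flocking the headings are free and the target is a manifold that depends on the graph. To our knowledge, neither the graphs allowing exponential convergence nor the behavior on the other graphs has been determined.

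This paper makes three contributions, all for a static graph near a *regular* target (Definition II.1).

1. Exponential convergence has positive measure exactly when the fixed links form a *pseudoforest*, a graph with at most one cycle per component. Necessity holds for all $C^2$ time-invariant controllers. A connected graph with $N$ agents and $|\mathcal E|\ge N$ links thus needs $|\mathcal E|-N$ adaptive links, and this many suffice.
2. For all other sets of fixed links, we determine the sharp uniform decay rate of the flocking law and the limiting motion of the headings.
3. For those sets we prove an algebraic lower bound along almost every solution that remains near the target. With anchors we obtain the exact order.

The static rank count behind the first result is essentially that of slider-pinning rigidity [12], [13]. The geodesic limit is in the spirit of the realization of constraints by strong friction [14].

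Section II sets up the model and the problem. Section III proves the criterion and describes the slow motion. Section IV treats long times and anchored flocks. Section V works out two examples, and Section VI concludes.

## II. Preliminaries

Agent $i\in\mathcal V=\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, heading $\theta_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and dynamics

$$\dot p_i=v_io_i,\qquad \dot\theta_i=\omega_i, \tag{1}$$

where $o_i=(\cos\theta_i,\sin\theta_i)^\top$. Put $n_i=(-\sin\theta_i,\cos\theta_i)^\top$. The agent measures $X_i=\nabla J(p_i)$ for a smooth field $J$. Norms are Euclidean. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### A. Communication Topology and Spacing Policy

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected, connected and static. Its links are split into a *fixed* set $\mathcal F$ and an *adaptive* set $\mathcal A$. The gap and the spacing error of a link are

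$$\mu_{ij}=|X_j-X_i|,\qquad e_{ij}=\mu_{ij}-D_{ij}.$$

On $\mathcal F$, each $D_{ij}$ is a positive constant. On $\mathcal A$, it follows the ASP of [1] with $\lambda>0$:

$$D_{ij}=d_{\rm nom}\exp\Big(\lambda\tanh\frac{d_{ij}-d_{\rm nom}}2\Big),\qquad \dot d_{ij}=\tanh\frac{e_{ij}}2. \tag{2}$$

Let $V=\frac12|e|^2$, $R=\partial\mu/\partial p$ and $g=\nabla_pV=R^\top e$. The flocking law of [1] with the quadratic potential is

$$v_i=-k_i\,o_i^\top g_i,\qquad \omega_i=-k_i\,n_i^\top g_i. \tag{3}$$

There $k_i$ is a common gain divided by the degree of $i$. We allow any $k_i>0$. The scheme of [1] is the case $\mathcal F=\emptyset$, and standard flocking is the case $\mathcal A=\emptyset$.

The state is $z=(p,\theta,d)$, and "almost every initial state" refers to Lebesgue measure in all of these variables. Write $K=\operatorname{diag}(k_i)$, $\bar K=K\otimes I_2$ and $O=\operatorname{diag}(o_i)\in\mathbb R^{2N\times N}$. Subscripts $\mathcal F$ and $\mathcal A$ select rows.

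### B. Regular Targets

Up to positive row factors, $R_{\mathcal F}(p)$ is the rigidity matrix of the framework $(\mathcal V,\mathcal F,X)$ multiplied by $\operatorname{diag}(\nabla^2J(p_i))$. Let $r$ be the rank of the rigidity matrix of $(\mathcal V,\mathcal F)$ at generic points of the plane.

**Definition II.1.** A *target* is a pair $(p^*,d^*)$ with $e=0$. The target, or the position $p^*$, is *regular* if every $\nabla^2J(p_i^*)$ is invertible and $\operatorname{rank}R_{\mathcal F}(p^*)=r$.

The rank condition holds, for example, when the fixed framework is infinitesimally rigid or has no self-stress. We assume throughout that a regular target is given. We do not use the global convergence statements of [1].

### C. Problem Formulation

**Flocking Rate Problem with Partially Adaptive Spacing:**

1. **Exponential flocking:** Characterize the sets $\mathcal F$ for which the state converges exponentially to a regular target, with some limiting headings, from a set of initial states of positive measure.
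2. **Slow flocking:** For the other sets $\mathcal F$, find the time scale on which the errors decay under (3), and describe the motion of the agents.

## III. Convergence Rates near a Regular Target

### A. Error Dynamics

The vector $R_{\mathcal F}Ov$ lists the rates of change of the fixed gaps. We first compute the rank of $R_{\mathcal F}O$. The count is known from [12], [13], and we include a proof because our positions are prescribed.

**Lemma III.1.** *Let $\rho$ be $N$ minus the number of tree components of $(\mathcal V,\mathcal F)$, isolated vertices included. Then $\operatorname{rank}R_{\mathcal F}O\le\rho$, with equality for almost every $\theta$ when $p$ is regular. The number $\nu=r-\rho$ is zero if $\mathcal F$ is a pseudoforest, in which case $\rho=|\mathcal F|$. Otherwise it is positive.*

*Proof.* Consider a component with $n$ vertices. In a connected spanning subgraph with at most $n+1$ edges, any $n'\ge2$ vertices span at most $\min\{n'+1,\binom{n'}2\}\le2n'-3$ edges. By Laman's theorem [15], these edges are generically independent. The component therefore contributes $n-1$ to $r$ if it is a tree, $n$ if it has one cycle, and at least $n+1$ otherwise. This proves the claims on $\nu$.

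The corresponding block of $R_{\mathcal F}O$ has $n$ columns, and $n-1$ rows for a tree, which gives the upper bound. Let $u_{ij}$ be the unit vector from $X_i$ to $X_j$ and let $h_i=\nabla^2J(p_i)o_i$. The kernel of the block is given by $u_{ij}^\top h_iv_i=u_{ij}^\top h_jv_j$. For almost every $\theta$ all coefficients are nonzero. A nonzero kernel vector then has no zero entry and is unique up to scale, so the rank is at least $n-1$.

Suppose the component has a cycle. If all its cycles were collinear, the rows of a spanning tree would span the rows of its rigidity matrix, contradicting regularity. Take a non-collinear cycle, numbered cyclically. A nonzero kernel vector forces

$$\prod_i u_{i,i+1}^\top h_i=\prod_i u_{i-1,i}^\top h_i .$$

At some vertex the two edge directions are not parallel, so this analytic equation in $\theta$ is not an identity. Hence the rank is $n$ for almost every $\theta$. ∎

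Call a state *nondegenerate* if $\operatorname{rank}R_{\mathcal F}O=\rho$. For $\rho\ge1$, let $\sigma(z)$ be the $\rho$-th largest singular value of $R_{\mathcal F}O$. For example, let $J(p)=-|p|^2$ and let the fixed framework be infinitesimally rigid with $N\ge3$. Then $\nu=N-3$, and a state is degenerate exactly when all wheel axles are concurrent or parallel.

By (2), $\dot D=\Gamma e$, where $\Gamma(z)$ is diagonal, vanishes on $\mathcal F$, and is smooth and positive on $\mathcal A$. Define

$$B=\begin{bmatrix}ROK^{1/2}&\Gamma^{1/2}\end{bmatrix},\qquad y=B^\top e=\begin{bmatrix}-K^{-1/2}v\\ \Gamma^{1/2}e\end{bmatrix}.$$

Then

$$\dot e=-BB^\top e,\qquad \dot V=-|y|^2,\qquad \operatorname{rank}B=|\mathcal A|+\operatorname{rank}R_{\mathcal F}O. \tag{4}$$

Let $U$ be the set of states with arbitrary headings and with $(p,d)$ in a sufficiently small closed ball about $(p^*,d^*)$.

We use a larger $U$ in the *rigid case*, where $J$ is quadratic and $(\mathcal V,\mathcal F,X^*)$ is infinitesimally rigid. There we replace the ball by a thin closed tube about the targets obtained from $X^*$ by rigid motions. The closed loop is translation invariant and the tube is compact modulo translations, so the estimates below remain uniform. Rigidity and the strict monotonicity of $D_{ij}$ in $d_{ij}$ give $V\ge c$ on the boundary of the tube. Thus, in the rigid case, solutions starting near the target never leave $U$.

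**Lemma III.2.** *On $U$ we have $|y|\asymp|v|+|e_{\mathcal A}|$ and*

$$|\dot p|+|\dot d|+|\dot e|+|\dot g|\le C|y|,\qquad |\dot z|\le C|e|,\qquad |e|\le C(|y|+|\omega|). \tag{5}$$

*For each $\sigma_0>0$ there are $\gamma,C>0$ such that, at almost every time at which $z\in U$ and $\sigma(z)\ge\sigma_0$,*

$$\frac{d}{dt}|y|\le-\gamma|y|+C|e|^2. \tag{6}$$

*Proof.* All claims except (6) and the last inequality of (5) follow directly from (1)–(4).

By the constant rank theorem, $\mu_{\mathcal F}$ maps a neighborhood of $p^*$ onto a submanifold whose tangent space at $\mu_{\mathcal F}(p)$ is $\operatorname{im}R_{\mathcal F}(p)$. The chord $e_{\mathcal F}=\mu_{\mathcal F}(p)-\mu_{\mathcal F}(p^*)$ lies within $O(|e_{\mathcal F}|^2)$ of this space. The nonzero singular values of $R_{\mathcal F}$ are bounded below, so $|R_{\mathcal F}^\top e_{\mathcal F}|\ge c|e_{\mathcal F}|$ for small $U$. Hence $|e|\le C(|g|+|e_{\mathcal A}|)\le C(|y|+|\omega|)$.

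For (6), we have $\dot y=-B^\top By+\dot B^\top e$, with $|\dot B|\le C|e|$ and $y\in\operatorname{im}B^\top$. On $U\cap\{\sigma\ge\sigma_0\}$ the rank of $B$ is constant, so its nonzero singular values are bounded below by compactness. Thus $|By|^2\ge\gamma|y|^2$, and (6) follows. ∎

### B. Exponential Flocking

**Theorem III.3.**

*(a) Let $\mathcal F$ be a pseudoforest and $(p^*,d^*)$ a regular target. For almost every $\theta^*$, and for every $\theta^*$ if $\mathcal F=\emptyset$, all solutions of (1)–(3) starting near $(p^*,\theta^*,d^*)$ converge exponentially to an equilibrium at a regular target.*

*(b) Suppose $\mathcal F$ is not a pseudoforest. Close the loop around (1) with any $C^2$ time-invariant controller with a finite-dimensional internal state $\zeta$. Let $Z$ be the set of equilibria at which $p$ is regular and $\mu_{\mathcal F}=D_{\mathcal F}$. Then the initial states $(p,\theta,\zeta)$ whose solutions converge exponentially to a point of $Z$ form a null set.*

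*Proof.* (a) Choose $\theta^*$ nondegenerate. By Lemma III.1 and (4), $B$ has full row rank, so $BB^\top\succeq\gamma I$ on a ball about $(p^*,\theta^*,d^*)$ for some $\gamma>0$. In this ball, $|e(t)|\le|e(0)|\exp(-\gamma t)$ and $|\dot z|\le C|e|$. A solution starting close to the center therefore stays in the ball and converges exponentially.

(b) Write the closed loop as $\dot z=H(z)$. Fix $\bar z\in Z$, with position $\bar p$ and headings $\bar\theta$, and put $\Lambda=DH(\bar z)$. Since $\nu>0$, there is a nonzero $f\in\operatorname{im}R_{\mathcal F}(\bar p)$ with $f^\top R_{\mathcal F}(\bar p)O(\bar\theta)=0$. The linear functional $\ell z=f^\top R_{\mathcal F}(\bar p)\,p$ is nonzero. Both factors of

$$\ell H(z)=\big(f^\top R_{\mathcal F}(\bar p)O(\theta)\big)\,v(z)$$

vanish at $\bar z$, so $\ell\Lambda=0$.

Fix $\beta>0$. Let $S$ be the set of initial states for which there is $z'\in Z$ with $|z'-\bar z|<\delta$ and $|z(t)-z'|\le\delta\exp(-\beta t)$ for all $t\ge0$. We show by a Lyapunov–Perron estimate that $S$ is null for small $\delta$. The constants below do not depend on $\delta$.

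Take two such solutions $z_j(t)=z_j'+\eta_j(t)$, $j=1,2$. Put $\eta=\eta_1-\eta_2$, $w=z_1'-z_2'$ and $s=|\eta(0)|+|w|$. Since $H$ is $C^2$ and vanishes at $z_1'$ and $z_2'$,

$$\dot\eta=\Lambda\eta+\psi,\qquad |\psi(t)|\le C\delta\big(|\eta(t)|+|w|\exp(-\beta t)\big).$$

Choose $b\in(0,\beta)$ so that no eigenvalue of $\Lambda$ has real part $-b$. Let $P$ be the spectral projector for the eigenvalues with real part below $-b$, and let $Q=I-P$. The norm $\|\eta\|=\sup_{t\ge0}\exp(bt)|\eta(t)|$ is finite, so

$$\eta(t)=\mathrm e^{\Lambda t}P\eta(0)+\int_0^t\mathrm e^{\Lambda(t-\tau)}P\psi\,d\tau-\int_t^\infty\mathrm e^{\Lambda(t-\tau)}Q\psi\,d\tau .$$

Hence $\|\eta\|\le C(|\eta(0)|+\|\psi\|)$. For small $\delta$ this gives $\|\psi\|\le C\delta s$, and then $|Q\eta(0)|\le C\delta s$.

Next, $H(z_1')=H(z_2')$ gives $|\Lambda w|\le C\delta|w|$. As $\Lambda$ is invertible on $\operatorname{im}P$, we get $|Pw|\le C\delta s$. For $\Delta=z_1(0)-z_2(0)=\eta(0)+w$ it follows that

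$$P\Delta=\eta(0)+O(\delta s),\qquad Q\Delta=w+O(\delta s).$$

Therefore $s\le C|\Delta|$.

Finally, $\ell\eta(0)=-\int_0^\infty\ell\psi\,dt=O(\delta s)$. Also $\ell w=O(\delta|w|)$, because $\mu_{\mathcal F}$ takes the same value at $z_1'$ and $z_2'$. Thus $|\ell\Delta|\le C\delta|\Delta|$ for any two points of $S$. For small $\delta$, the set $S$ is a Lipschitz graph over a subset of $\ker\ell$, and so it is null.

For each rational $\beta>0$, countably many of the balls $|z'-\bar z|<\delta$ cover $Z$. A solution converging exponentially to a point of $Z$ lies in one of the resulting sets $S$ at some integer time. The time-$n$ maps are diffeomorphisms onto their images, so its initial state lies in a countable union of null sets. ∎

A graph is a pseudoforest exactly when its edges can be assigned to endpoints so that no vertex receives two. The criterion thus says that each unicycle can be responsible for one prescribed gap. If $\mathcal G$ has a cycle, its largest pseudoforests have $N$ edges, which gives the count $|\mathcal E|-N$. Part (b) does not restrict nonsmooth or time-varying laws, or laws under which the agents keep turning at the target.

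### C. Slow Flocking

We return to the law (3). The first result holds for every $\mathcal F$ and all headings.

**Theorem III.4.** *As long as a solution of (1)–(3) remains in $U$,*

$$|e(t)|^2\le\frac{C|e(0)|^2}{1+|e(0)|^2t}. \tag{7}$$

*Proof.* Differentiating (3) and using (5) gives

$$\dot v_i=\omega_i^2+O(|y|),\qquad \dot\omega_i=O(|y|). \tag{8}$$

We use the standard device of adding a cross term to $V$. Let $L=V-\kappa\sum_iv_i\omega_i^2$. For small $\kappa>0$ we have $L\asymp V$ and

$$\dot L\le-|y|^2-\kappa\sum_i\omega_i^4+C\kappa\big(|y||\omega|^2+|y|^2\big)\le-c\big(|y|^2+|\omega|^4\big),$$

by Young's inequality. Since $y$ is bounded, (5) gives $|e|^4\le C(|y|^2+|\omega|^4)$. Hence $\dot L\le-cL^2$, which integrates to (7). ∎

To describe the slow motion, fix headings $\theta^*$, write $R_*=R_{\mathcal F}(p^*)$, and define the intersection of quadrics

$$M=\big\{a\in\operatorname{im}R_*:\ |o_i^*-k_i(R_*^\top a)_i|=1\ \text{ for all }i\in\mathcal V\big\}\subset\mathbb R^{\mathcal F}.$$

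It contains $0$ and carries the metric induced by $\mathbb R^{\mathcal F}$.

**Theorem III.5.** *Suppose $\mathcal F$ is not a pseudoforest and $(p^*,d^*)$ is a regular target. For $\theta^*$ in an open set $\Theta$ of full measure, $M$ is a compact manifold of dimension $\nu\ge1$.*

*Fix $\theta^*\in\Theta$ and $\xi\in\mathbb R^{2N}$, and let $\bar f$ be the orthogonal projection of $R_*\xi$ onto $T_0M$. Assume $\bar f\ne0$, which excludes only a proper subspace of vectors $\xi$. Then the solution of (1)–(3) starting from $(p^*+\varepsilon\xi,\theta^*,d^*)$ has the following properties.*

*(a) There are $c_0,c>0$ such that, for all small $\varepsilon>0$,*

$$|e(t)|\ge\tfrac12|\bar f|\,\varepsilon\quad\text{for }0\le t\le c_0\varepsilon^{-2},\qquad \int_0^{c_0\varepsilon^{-2}}|\omega|\,dt\ge\frac c\varepsilon .$$

*(b) Let $a(\tau)$ be the geodesic of $M$ with $a(0)=0$ and $a'(0)=\bar f$. As $\varepsilon\to0$, uniformly for bounded $\tau\ge0$,*

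$$\int_0^{\tau/\varepsilon}e_{\mathcal F}\,dt\to a(\tau),\qquad o(\tau/\varepsilon)\to o^*-\bar KR_*^\top a(\tau),\qquad p(\tau/\varepsilon)\to p^*.$$

Part (a) shows that the order $t^{-1/2}$ in (7) cannot be improved uniformly in the initial state.

*Proof.* *Step 1: the manifold.* Let $\Pi(p)$ be the orthogonal projector onto $\ker R_{\mathcal F}(p)$, which is smooth near $p^*$. Put

$$\Phi(z)=\Pi(p)\bar K^{-1}o,\qquad \varphi(\theta)=\Pi(p^*)\bar K^{-1}o .$$

The affine map $a\mapsto o^*-\bar KR_*^\top a$ is injective on $\operatorname{im}R_*$ and identifies $M$ with the level set of $\varphi$ through $\theta^*$. Its linear part identifies

$$T(\theta)=\{f\in\operatorname{im}R_*:\ O^\top R_*^\top f=0\}$$

with $\ker D\varphi(\theta)$. There is an orthogonal decomposition

$$\operatorname{im}R_*=T(\theta)\oplus\operatorname{im}(R_*O). \tag{9}$$

Thus $D\varphi$ has rank $N-\nu$ at nondegenerate headings, and smaller rank on the compact set $\Sigma$ of degenerate ones.

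In the variables $o$, both $\varphi$ and $\Sigma$ are semialgebraic. Stratifying $\Sigma$ shows that $\dim\varphi(\Sigma)<N-\nu$ [16]. The image of any nonempty open set has dimension $N-\nu$. So the closed semialgebraic set $\varphi^{-1}(\varphi(\Sigma))$ has empty interior and is null. Let $\Theta$ be its complement.

For $\theta^*\in\Theta$, the whole level set is nondegenerate. By the constant rank theorem, $M$ is a compact $\nu$-manifold with tangent spaces $T(\theta)$. By compactness there are $\delta,\sigma_0>0$ such that $z\in U$ and $\sigma(z)\ge\sigma_0$ whenever

$$|p-p^*|+|d-d^*|+|\Phi(z)-\varphi(\theta^*)|\le\delta. \tag{10}$$

*Step 2: an almost conserved quantity.* Equations (1) and (3) give

$$\dot p+\dot o=-\bar Kg. \tag{11}$$

Since $\Pi R_{\mathcal F}^\top=0$,

$$\dot\Phi=\dot\Pi\bar K^{-1}o-\Pi R_{\mathcal A}^\top e_{\mathcal A}-\Pi\bar K^{-1}\dot p=O(|y|).$$

By (4), $|e|\le C\varepsilon$. While (10) holds, (6) therefore gives

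$$|y(t)|\le C\big(\varepsilon\exp(-\gamma t)+\varepsilon^2\big). \tag{12}$$

The left side of (10) is then at most $C(\varepsilon+\varepsilon^2t)$. Consequently (10) and (12) hold up to time $c_0\varepsilon^{-2}$ if $c_0$ is small.

*Step 3: the initial transient.* Let $t_1=\gamma^{-1}\ln(1/\varepsilon)$ and $O_*=O(\theta^*)$. On $[0,t_1]$ the state moves by $O(\varepsilon t_1)$, and $\int_0^{t_1}|v|\,dt=O(\varepsilon)$. Integrating $\dot e_{\mathcal F}=R_{\mathcal F}Ov$ gives

$$e_{\mathcal F}(t_1)=\varepsilon R_*\xi+R_*O_*\int_0^{t_1}v\,dt+o(\varepsilon).$$

Also $y(t_1)=O(\varepsilon^2)$, so $O_*^\top R_*^\top e_{\mathcal F}(t_1)=o(\varepsilon)$. By (9), these two relations imply $e_{\mathcal F}(t_1)/\varepsilon\to\bar f$.

For $t_1\le t\le c_0\varepsilon^{-2}$ we have $|y|\le C\varepsilon^2$, and so $V(t)\ge V(t_1)-C\varepsilon^4t$. Decreasing $c_0$ gives the first bound in (a), which extends to $[0,t_1]$ because $V$ is nonincreasing. By (5), $|\omega|\ge c\varepsilon$ on $[t_1,c_0\varepsilon^{-2}]$. This gives the second bound.

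*Step 4: the limit.* Put $t=t_1+\tau/\varepsilon$, $f^\varepsilon=e_{\mathcal F}/\varepsilon$ and $w^\varepsilon=v/\varepsilon^2$. On a bounded $\tau$-interval, $f^\varepsilon$ and $w^\varepsilon$ are bounded and $p-p^*=O(\varepsilon)$. By (11),

$$\frac{do}{d\tau}=-\bar KR_*^\top f^\varepsilon+O(\varepsilon),\qquad \frac{df^\varepsilon}{d\tau}=R_{\mathcal F}Ow^\varepsilon .$$

Along a subsequence, $(o,f^\varepsilon)$ converges uniformly and $w^\varepsilon$ converges weakly-$*$ in $L^\infty$. The limit $(o,f,w)$ satisfies

$$o'=-\bar KR_*^\top f,\qquad f'=R_*Ow,\qquad o(0)=o^*,\qquad f(0)=\bar f.$$

Set $a(\tau)=\int_0^\tau f$. Then $a\in\operatorname{im}R_*$ and $o=o^*-\bar KR_*^\top a$. Each $o_i$ is a unit vector, so $a$ lies in $M$. By (9), $a''=R_*Ow$ is normal to $M$ almost everywhere. Hence $a$ is the stated geodesic. It is unique, so the whole family converges. The shift by $t_1$ is harmless because $\varepsilon t_1\to0$. ∎

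## IV. Long-Time Behavior and Application to Anchored Flocks

Theorem III.5 covers a long but finite interval. We now follow individual solutions for all time. Constants in this section may depend on the solution.

**Theorem IV.1.** *Suppose $\mathcal F$ is not a pseudoforest. For almost every initial state whose solution of (1)–(3) remains in $U$, the following hold.*

*(a) $\int_t^\infty|e|\,d\tau\ge ct^{-1/2}$ for large $t$, where the integral may be infinite. In particular, $\limsup_{t\to\infty}t^{3/2}|e(t)|>0$.*

*(b) If $\liminf_{t\to\infty}\sigma(z(t))>0$, then as $t\to\infty$,*

$$|e(t)|\asymp t^{-1/2},\qquad \int_0^t|\omega|\,d\tau\asymp t^{1/2},\qquad \int_0^t|v|\,d\tau\asymp\ln t. \tag{13}$$

*Proof.* By (7), $e\to0$. If $e$ decays exponentially, then by (5) the state converges exponentially to an equilibrium at a regular target. By Theorem III.3(b) we may discard these solutions. For the others, $e$ never vanishes. Put $q=|y|/|e|$, so that $\frac d{dt}|e|=-q^2|e|$.

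(a) Assume that $I(t)=\int_t^\infty|e|\,d\tau$ is finite. Then $z$ converges, and $B=B_\infty+O(I)$. Let $P$ be the orthogonal projector onto $\ker B_\infty^\top$. Put $\hat e=e/|e|$, $m=|P\hat e|^2$ and $s=\sqrt{1-m}$. Then $cs-CI\le q\le C(s+I)$, and (4) gives

$$\dot m=2q^2m-2(B^\top P\hat e)^\top B^\top\hat e\ge2q^2m-CIq .$$

For each $\eta>0$, this is bounded below by a positive constant at all late times with $\eta\le m\le1-\eta$. Hence $m$ tends to $0$ or to $1$. In the first case $q\ge c$ eventually, which gives the exponential decay already discarded.

So $m\to1$ and $q\to0$. For large $t$,

$$\frac d{dt}s^2\le-q^2+CI^2\le-cs^2+CI^2 .$$

Since $q\to0$, we have $I/|e|\to\infty$, that is, $\dot I/I\to0$. The last inequality then shows that $s^2/I^2$ is bounded, so $q\le CI$. Consequently

$$-\frac d{dt}|e|\le CI^2|e|=-\frac C3\frac d{dt}I^3 .$$

Integration over $[t,\infty)$ gives $|e|\le CI^3$. Thus $\frac d{dt}I^{-2}\le C$, which proves (a).

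(b) For almost every large $t$, (6) gives

$$\dot q\le-(\gamma-q^2)q+C|e|,\qquad \frac d{dt}\frac q{|e|}\le-(\gamma-2q^2)\frac q{|e|}+C .$$

The decay is not exponential, so $q^2<\gamma/2$ at arbitrarily late times. Since $e\to0$, the first inequality eventually keeps $q$ in this range and forces $q\to0$. The second then gives $q\le C|e|$. Hence $\frac d{dt}|e|^{-2}=2q^2/|e|^2\le C$. Together with (7), this proves $|e|\asymp t^{-1/2}$.

Now $|y|\le C/t$, so (5) gives $|\omega|\asymp t^{-1/2}$. This proves the second relation in (13) and the upper bound in the third.

For the lower bound, integrate (8) to obtain $\int_0^t|\omega|^2\le C+C\int_0^t|y|$. By (4), $\frac d{dt}|e_{\mathcal A}|\le C|v|-c|e_{\mathcal A}|$, so $\int_0^t|y|\le C+C\int_0^t|v|$. Therefore $\int_0^t|v|\ge c\ln t-C$. ∎

The hypothesis in (b) is automatic when the flock is pinned. Add to the graph some *anchors*, which are stationary nodes that broadcast their field gradient. The matrix $R$ keeps only the columns of the $N$ mobile agents.

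**Corollary IV.2.** *Suppose that $R_{\mathcal F}(p^*)$ has rank $2N$ at a target of an anchored flock. Then (13) holds for almost every initial state with $(p,d)$ near $(p^*,d^*)$, with no restriction on the headings.*

*Proof.* The proofs of Lemma III.2 and Theorems III.3(b), III.4 and IV.1 use regularity and the graph only through two facts: $R_{\mathcal F}$ has locally constant rank $r$, and $\operatorname{rank}R_{\mathcal F}O\le\rho<r$. Here they hold with $r=2N$ and $\rho=N$. Since $R_{\mathcal F}$ is injective and $O^\top O=I$, the function $\sigma$ is bounded below on $U$. The target is an isolated zero of $V$ in $(p,d)$, so solutions starting nearby remain in $U$. Theorem IV.1(b) applies. ∎

For example, the corollary applies at a regular target when two neighboring agents of an infinitesimally rigid fixed framework are halted.

## V. Analytical Examples

Take $J(p)=-|p|^2$, one of the fields used in [1].

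First consider four agents forming two equilateral triangles with a common side, with all five links fixed at $d_{\rm nom}$. This $\alpha$-lattice is realizable and infinitesimally rigid, yet $\nu=1$, so almost no solution converges to it exponentially. The manifold $M$ is a union of closed curves. The limiting motion of the headings is therefore periodic, with a period proportional to $1/\varepsilon$ in the original time. Making any one link adaptive restores the conclusion of Theorem III.3(a).

Next consider five agents on the complete graph with equal gains, the network simulated in [1]. At regular targets, five of its ten links must be adaptive, and five suitably chosen links suffice. With no adaptive links, the limiting motion can be chaotic.

**Proposition V.1.** *Let all ten links be fixed at the lengths $\mu_{ij}(p^*)$. For almost every $p^*$ there is a nonempty open set of headings $\theta^*\in\Theta$ for which the geodesic flow in Theorem III.5 has positive topological entropy on some component of $M$.*

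*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For distinct, non-collinear positions, $\ker R_*$ consists of the infinitesimal rigid motions, and $\nu=2$. Up to a linear isomorphism,

$$\varphi=\Big(\sum_io_i,\ \operatorname{Im}S(o)\Big),\qquad S(o)=\sum_i\overline{p_i^*}\,o_i ,$$

and the nondegenerate headings are the regular points of this map.

Five collinear unit vectors cannot sum to zero, so $\{\sum_io_i=0\}$ is a regular level set. It equals $\mathbb T\times Y$, where $Y=\{o:\sum_io_i=0,\ o_5=1\}$. This is the space of equilateral pentagons, a closed orientable surface of genus four [17].

The function $S$ is a submersion in $p^*$. By parametric transversality, $0$ is a regular value of $S|_Y$ for almost every $p^*$. Then $S|_Y$ has a finite number $n_0$ of zeros, and

$$\varphi^{-1}(0)=\{(\alpha,o)\in\mathbb T\times Y:\ \operatorname{Im}(\mathrm e^{\mathrm i\alpha}S(o))=0\}.$$

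This level is regular: differentiate in $\alpha$ where $S\ne0$, and along $Y$ where $S=0$. It covers $Y$ twice away from the zeros and has a circle over each zero. Its Euler characteristic is therefore $2(-6-n_0)<0$.

All nearby levels are regular and diffeomorphic to it. Each has a component of negative Euler characteristic. By Dinaburg's theorem [18], the geodesic flow of every smooth metric on such a closed surface has positive topological entropy. ∎

## VI. Conclusion

Adaptive spacing determines the speed of a unicycle flock even when the desired geometry is realizable. Near a regular target, exponential convergence has positive measure exactly when each agent is responsible for at most one fixed link, and no $C^2$ time-invariant controller that comes to rest can relax this condition. Beyond it, the sharp uniform rate of the flocking law is $t^{-1/2}$, and the residual error drives a geodesic motion of the headings.

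One question remains open. Without anchors, a solution may approach degenerate headings, and we have not determined its exact asymptotic order in that case. Theorems III.4 and IV.1 show that, for almost every solution remaining near the target, the error is $O(t^{-1/2})$ and is not $o(t^{-3/2})$.
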